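\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\Pois}{\operatorname{Pois}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LW}{\mathcal{W}}
\newcommand{\CT}{\mathrm{CT}}

\begin{document}

\title{Sharp Wake-Up Risk of Gaussian Point-Process\\ Filters at Every Bin Width}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Gaussian point-process filter that has seen no event for a time $L$ applies a
large gain to the next one. We determine the resulting expected log loss over a
fixed window up to a factor $1+o(1)$ as $L\to\infty$, uniformly in the bin
width $\Delta$, for both the explicit and the implicit update. Previously, the
implicit loss was known at fixed bin width, the explicit loss for one bin, and
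the continuous-time loss only from below. The continuous-time loss is an
explicit constant times $e^{q_cL/9}/L$, where $q_c$ is the state noise rate.
The implicit filter is asymptotically never worse than this. Its loss is also
$O(\log L+\Delta^{-1/3})$, and it is logarithmic exactly when
$1/\Delta=O(\log^3L)$. The explicit filter has a sharp critical bin width,
above which its loss grows doubly exponentially in $L$. The proofs use a
second-order silence law that holds uniformly in the bin width.
\end{abstract}

\begin{IEEEkeywords}
Extended Kalman filter, implicit update, point processes, predictive risk,
uniform asymptotics.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{P}{oint-process} filters with a Gaussian state \cite{Snyder1972}
track a log intensity by one scoring step per bin, the explicit update
\cite{Eden2004}, or by the posterior mode, the implicit update
\cite{Smith2003}. As the bins shrink, both approach the continuous-time (CT)
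filter of \cite{Eden2008}. Implicit steps are known to be the more stable
choice in stochastic gradient methods \cite{Toulis2017} and in score-driven
filters \cite{Lange2026,Donker2025}. Rare large inputs can make the moments of
explicit schemes diverge, as shown for Euler's method \cite{HJK2011} and for
scale filters \cite{Livieri2026}. Those results do not cover a gain that has
been driven up by a run of empty bins.

That situation was analyzed by Qin and Wang \cite{QinWang2026}, whose letter is
our starting point. At fixed bin width $\Delta$, they expanded the variance
after a silence of length $L$ to second order, computed the expected loss of
one explicit prediction, and showed that the implicit loss grows like $\log L$.
For the CT filter they proved a lower bound of order $e^{q_cL/9}/L$, so the
limits $L\to\infty$ and $\Delta\downarrow0$ do not commute. Their analysis does
not decide whether that bound is sharp, and it does not reach the range between
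the two limits, because the silence expansion is not uniform in $\Delta$ and
the effect of later events is not controlled there.

We treat all bin widths at once:
\begin{itemize}
\item We make the second-order silence law uniform in $\Delta$ and identify its
  constant term up to $O(\Delta)$ (Proposition~\ref{prop:silence}).
\item We find the window risk of the explicit filter and its critical bin width
  (Proposition~\ref{prop:E} and Corollary~\ref{cor:E}).
\item We find the implicit risk jointly in $\Delta$ and $L$
  (Proposition~\ref{prop:I}). This one formula contains the fixed-bin law of
  \cite{QinWang2026}, gives the exact CT asymptotics
  (Proposition~\ref{prop:ct}), and locates the best bin width
  (Corollary~\ref{cor:I}).
\end{itemize}
The silence coordinates and coefficients, the CT invariant, the exponent
$q_c/9$, and the cooling rate of one nat per bin are due to
\cite{QinWang2026}. The no-overshoot property of the implicit step is from
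\cite[Prop.~1]{Lange2026}. Appendices~\ref{app:conv}--\ref{app:I} contain
complete proofs.

\section{Model, Filters, and Scoring}

We use the setting of \cite{QinWang2026}. The filters model the log rate as a
random walk with variance $q=q_c\Delta$ per bin. From the state $(\theta,V)$
and a count $C$, with $V^-=V+q$, they compute
\begin{align}
\text{E:}\;& V^+=\frac{V^-}{1+V^-\Delta e^{\theta}},\qquad
\theta^+=\theta+V^+(C-\Delta e^{\theta}),\label{eq:E}\\
\text{I:}\;& \theta^+=\theta+V^-(C-\Delta e^{\theta^+}),\qquad
V^+=\frac{V^-}{1+V^-\Delta e^{\theta^+}}.\label{eq:I}
\end{align}
Let $(\theta_k,V_k)$ be the state after $k$ bins, $\lambda_k=e^{\theta_k}$, and
$s_k=\Delta\lambda_k$ the count predicted for bin $k+1$. The first $n$ bins are
empty and $L=n\Delta$. Later counts are independent $\Pois(m)$ with
$m=\Lambda\Delta$. The expected excess log loss over a window of length
$T=H\Delta$ is
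\begin{equation}
R^j=\E\sum_{k=n}^{n+H-1}\ell(s_k),\qquad
\ell(s)=s-m+m\log\frac ms,\qquad j\in\{E,I\}.\label{eq:risk}
\end{equation}
We fix $q_c,\Lambda,T,\lambda_0>0$ and $V_0\ge0$. The width $\Delta=T/H$,
$H\ge2$, may depend on $L$ in any way.

The CT filter starts from $(\lambda,W)=(\lambda_0,V_0)$ and follows
$\dot\lambda=-W\lambda^2$, $\dot W=q_c-W^2\lambda$. Each event multiplies
$\lambda$ by $e^W$. Its risk is
$R^{\CT}=\E\int_L^{L+T}\{\lambda-\Lambda+\Lambda\log(\Lambda/\lambda)\}\,dt$.
By \cite[App.~B]{QinWang2026}, in silence $\lambda$ decreases to zero,
$(\lambda W^2/q_c-2/3)\lambda^{-3}$ is conserved, and
$W(t)=q_ct/3+B+O(t^{-5})$ for a constant $B$. We write
\[
v=q_cL/3+B .
\]

\section{Silence}

A single expansion describes the silent state at all bin widths.

\begin{proposition}[Uniform silence law]\label{prop:silence}
Let $a_E=-2q/15$ and $a_I=2q/15$. There are constants
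$\beta_j(\Delta)=B+O(\Delta)$ such that, uniformly in $0<\Delta\le T$ and
$L=n\Delta\ge2+2T$,
\begin{align}
V_n^j&=\frac{q_cL}3+a_j\log L+\beta_j(\Delta)
+O\Bigl(\frac{\Delta\log L}{L}+\frac1{L^5}\Bigr),\label{eq:V}\\
\lambda_n^j(V_n^j)^2&=\frac{2q_c}3+O\Bigl(\frac\Delta L+\frac1{L^6}\Bigr).
\label{eq:lam}
\end{align}
\end{proposition}

\begin{IEEEproof}[Sketch]
Decay bounds that hold from every state keep $\lambda_kV_k^2$ bounded above and
below once $k\ge1/\Delta$. From then on, a corrected form of the CT invariant
changes slowly enough that its errors can be summed uniformly in $\Delta$.
\end{IEEEproof}

At fixed $\Delta$, \eqref{eq:V} is the expansion of
\cite[Prop.~1]{QinWang2026}, whose constant is
$b_j=\beta_j(\Delta)+a_j\log\Delta$. As $\Delta\downarrow0$ it becomes the CT
law, including its remainder.

\section{Wake-Up}

One event lifts the predicted rate, and the loss accrues while the rate
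descends. If the descent starts with predicted count $s$ and precision $Q$, the
total predicted count is of order $(sQ/q)^{1/3}$. Two constants make this
exact. The first is
\[
\omega=\int_0^\infty\frac{du}{\sqrt{1+u^3}}
=\frac{\Gamma(1/3)\Gamma(1/6)}{3\sqrt\pi}\approx2.804 .
\]
The second is the fraction of $sQ$ that survives the first discrete steps. Let
$\LW$ be the principal Lambert function. For $r_0\in[0,1]$ put $d_k=r_k$ for E
and $d_k=\LW(r_k)$ for I, and define
\begin{equation}
r_{k+1}=\frac{r_ke^{-d_k}}{1+r_ke^{-d_k}},\qquad
\Pi_j(r_0)=\prod_{k\ge0}e^{-d_k}(1+r_ke^{-d_k}).\label{eq:Pi}
\end{equation}
The function $\Pi_j$ is continuous with values in $(0,1]$, and $\Pi_j(0)=1$
(Lemma~\ref{lem:descent}). Set $\Psi_j(w)=w(1+w)\Pi_j(w/(1+w))$ and
\[
\rho(t)=\frac{2q}{3v}e^{v+q_ct/3},\qquad w_E(t)=\rho(t),\qquad
w_I(t)=\LW(\rho(t)).
\]
Averaging over the arrival time $t$ of the first event gives the mean descent
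costs
\begin{equation}
G_j=\omega\int_0^T\Lambda e^{-\Lambda t}
\Bigl\{\frac{3\Psi_j(w_j(t))}{2qv^2}\Bigr\}^{1/3}dt,\qquad
G_{\CT}=\omega\,\frac{e^{v/3}}{v}\int_0^T\Lambda e^{(q_c/9-\Lambda)t}dt .
\label{eq:G}
\end{equation}
Since $\Psi_j(w)\sim w$ as $w\to0$, we have $G_j/G_{\CT}\to1$ whenever
$\rho(0)\to0$.

The explicit filter has a second cost, caused by several events in the first
nonempty bin. A superscript $\circ$ denotes the path on which the silence
continues, and $g_k^\circ=V^\circ_{k+1}$ is the explicit gain on that path. Put
\begin{equation}
D=\sum_{i=0}^{H-2}\frac{1-e^{-(H-1-i)}}{1-e^{-1}}\;s^\circ_{n+i}\,
\exp\bigl\{m(e^{g^\circ_{n+i}}-1-i)\bigr\}.\label{eq:D}
\end{equation}

\begin{proposition}[Joint explicit risk]\label{prop:E}
As $L\to\infty$, uniformly in $\Delta$,
\begin{equation}
R^E=(1+o(1))\,(G_E+D).\label{eq:RE}
\end{equation}
\end{proposition}

\begin{IEEEproof}[Sketch]
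After the first event the gain stays large for a time of at most $e^{-4v/5}$.
An event in that time multiplies $(sQ/q)^{1/3}$ by at most $e^{2v/3+o(v)}$, so
such events do not affect its mean. Events that come later meet a bounded gain.
A first count of one therefore contributes $G_E$, and large first counts
contribute $D$.
\end{IEEEproof}

\begin{corollary}[Critical width]\label{cor:E}
Let $g_*=g^\circ_{n+H-2}$ and $\Delta_c=\frac{v}{3\Lambda}e^{-v-q_cT/3}$. As
$L\to\infty$, uniformly in $\Delta$,
\begin{equation}
\log R^E\sim\max\{v/3,\;me^{g_*}\}.\label{eq:logRE}
\end{equation}
If $\Delta/\Delta_c\to c\in[0,1)$, then $R^E\sim G_E\asymp G_{\CT}$. If
$\Delta/\Delta_c\to c\in(1,\infty)$, then $R^E=G_{\CT}^{\,c+o(1)}$. At fixed
$\Delta$,
\[
\log R^E\sim m\,e^{\beta_E(\Delta)}L^{-2q/15}e^{q_c(L+T-\Delta)/3}.
\]
\end{corollary}

Near $\Delta_c$, the first nonempty bin holds one event with probability
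tending to one. The transition is thus produced by rare counts, like the
divergence of moments in \cite{HJK2011}. For $H=2$, $D$ is asymptotic to the
leading term of the one-bin loss in \cite[Prop.~2]{QinWang2026}.

\section{The Implicit Update}

The implicit risk has no term like $D$. It consists of the loss from
under-predicting until the first event and the cost of one descent.

\begin{proposition}[Joint implicit risk]\label{prop:I}
For every $\varepsilon>0$ there are $K_\varepsilon$ and $L_\varepsilon$ such
that, for all $L\ge L_\varepsilon$ and all $\Delta$,
\begin{equation}
\Bigl|R^I-\frac{2m(1-e^{-\Lambda T})}{1-e^{-m}}\log L-G_I\Bigr|
\le\varepsilon G_I+K_\varepsilon .\label{eq:RI}
\end{equation}
\end{proposition}

\begin{IEEEproof}[Sketch]
A single event is treated as in Proposition~\ref{prop:E}. A count $C$ cannot
lift the predicted count above $C$, so first counts of two or more contribute
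$O(mq^{-1/3})=O(1)$.
\end{IEEEproof}

At fixed $\Delta$, $G_I$ is bounded and \eqref{eq:RI} is
\cite[Prop.~3]{QinWang2026}, with its $O(1)$ remainder. Because the constants
do not depend on $\Delta$, we may also let $\Delta\downarrow0$ first.

\begin{proposition}[Exact CT risk]\label{prop:ct}
As $L\to\infty$,
\[
R^{\CT}\sim G_{\CT}\sim3\omega e^{B/3}\,\frac{e^{q_cL/9}}{q_cL}
\int_0^T\Lambda e^{(q_c/9-\Lambda)t}dt .
\]
\end{proposition}

The lower bound in \cite[Prop.~4]{QinWang2026} therefore has the correct order.
The range between the two limits is as follows.

\begin{corollary}[Choice of bin width]\label{cor:I}
Let $\chi=\omega\{3\Pi_I(1)/2\}^{1/3}$ and $L\to\infty$.
\begin{enumerate}
\item[(a)] Uniformly in $\Delta$, $R^I\le(1+o(1))R^{\CT}$ and
$R^I=O(\log L+\Delta^{-1/3})$.
\item[(b)] If $\Delta/\Delta_c\to0$, then $R^I\sim R^{\CT}$. If
$\Delta/\Delta_c\to\infty$ and $\Delta\to0$, then
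\[
G_I\sim\frac{\chi\,(1-e^{-\Lambda T})}{(q_c\Delta)^{1/3}}
\Bigl\{\frac{\log(\Delta/\Delta_c)}v\Bigr\}^{2/3}.
\]
\item[(c)] $R^I=O(\log L)$ if and only if $1/\Delta=O(\log^3L)$.
\item[(d)] For $L$ a multiple of $T$, every width $T/H$ that minimizes $R^I$ is
asymptotic to $\{\chi/(3q_c^{1/3}\Lambda\log L)\}^{3/4}$.
\end{enumerate}
\end{corollary}

\section{Conclusion}

For bins much narrower than $\Delta_c$, both updates have the CT risk, a known
multiple of $e^{q_cL/9}/L$. They separate at widths of order $\Delta_c$. Wider
bins make the explicit risk doubly exponential, whereas they limit the implicit
descent cost to order $\Delta^{-1/3}$. These statements are asymptotic in $L$
with the window and the resumed rate fixed. Windows that grow with $L$ are not
treated here.

\appendices

\section{Conventions}\label{app:conv}

This section puts both filters in a common form and bounds one step. The letter
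$K$ denotes positive constants that depend only on
$q_c,\Lambda,T,\lambda_0,V_0$ and may change between occurrences. The same
holds for the constants in $O(\cdot)$ and $\asymp$. Unless stated otherwise,
$o(\cdot)$ and $\sim$ refer to $L\to\infty$, uniformly in $\Delta$ and in any
counts on which we condition. Note that $q\le q_cT$ and $m\le\Lambda T$.

Define the precision $Q_k$ and the gain $g_k$ by
\[
\text{E:}\;\;Q_k=\frac1{V_k+q}+s_k=\frac1{V_{k+1}},\quad g_k=\frac1{Q_k};
\qquad\quad
\text{I:}\;\;Q_k=\frac1{V_k},\quad g_k=\frac1{Q_k}+q .
\]
Both are known after bin $k$. With $f(Q)=Q/(1+qQ)$, the updates become
\begin{equation}
Q^+=f(Q)+s^+,\qquad
\log\frac{s^+}s=\begin{cases}g(C-s)&\text{for E},\\
g(C-s^+)&\text{for I}.\end{cases}\label{eq:sQ}
\end{equation}
Every state with $k\ge1$ satisfies $0<s\le Q\le s+1/q$, and ``state'' below
always means such a pair. We put $Y=(sQ/q)^{1/3}$.

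\begin{lemma}\label{lem:step}
For both filters and every count $C\ge0$,
\[
g^+\le g+q,\qquad \frac1{s^+}\le\frac1s+2g,\qquad s^+\le se^{gC},\qquad
Y^+\le Ye^{2gC/3}.
\]
Moreover $s^+\ge s/e$ for E, and $s^+\le\max\{s,C\}$ for I.
\end{lemma}

\begin{proof}
The first bound follows from $1/Q^+\le1/Q+q$. The third bound and the last two
are read off \eqref{eq:sQ}, using $gs\le1$ for E.

For E, let $d=gs\le1$. Then $s/s^+\le e^d\le1+2d$, and
\[
s^+Q^+\le s^+(Q+s^+)\le sQ\,e^{2gC}e^{-d}(1+d)\le sQ\,e^{2gC}.
\]
For I, $1/s^+-1/s=(1-s^+/s)/s^+\le\log(s/s^+)/s^+\le g$. With $d=gs^+$ and
$f(Q)=1/g$, we also have
$s^+Q^+=sf(Q)e^{gC}e^{-d}(1+d)\le sQ\,e^{gC}$.
\end{proof}

For empty bins we use the variables
\[
\sigma=qs,\qquad x=qQ,\qquad r=\frac\sigma x\le1,\qquad y=\frac\sigma{x^2},
\qquad \zeta=\sigma x=(qY)^3 .
\]
Here $x$ and $y$ are those of \cite{QinWang2026}, except that for E the
variance is shifted by one bin. An empty bin acts by
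\begin{equation}
\sigma^+=\sigma e^{-d},\qquad x^+=bx,\qquad b=\frac1{1+x}+re^{-d},\qquad
d=\begin{cases}r&\text{for E},\\ \LW(r(1+x))&\text{for I}.\end{cases}
\label{eq:zero}
\end{equation}
In both cases $d\ge\LW(r)\ge r/2$, because $e^{\LW(1)}<2$.

\section{Silence}\label{app:silence}

This section proves decay bounds valid from every state
(Lemma~\ref{lem:decay}) and then Proposition~\ref{prop:silence}.

\subsection{Decay from an arbitrary state}

\begin{lemma}\label{lem:decay}
Along empty bins started from any state, indexed from $0$,
\[
\sum_{k\ge0}s_k\le K(Y_0+s_0).
\]
If $\sigma_0\le1$, then $\sigma_k\le K(k+1)^{-2}$ and
$\zeta_k\le K(k+1)^{-3}$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:step}, $\sigma_k$ and $\zeta_k$ do not increase. Suppose
first that $\sigma_0\le1$, so that $x_k\le1+\sigma_k\le2$. For I,
$be^{-d}=(1+d)e^{-d}/(1+x)\le1/(1+x)$. For E,
$be^{-d}\le e^{-r}(1+r)-e^{-r}x/(1+x)$. In both cases
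$\zeta^+/\zeta=be^{-d}\le1-x/9$. Together with $e^{2d}\ge1+r$ this gives
\begin{equation}
\sigma_{k+1}^{-2}\ge\sigma_k^{-2}+\zeta_k^{-1},\qquad
\zeta_{k+1}^{-1}\ge\zeta_k^{-1}+\tfrac19\sigma_k^{-1}.\label{eq:two}
\end{equation}
Let $c_0=10^{-3}$. For $t\ge1$ we have $(t+1)^4-t^4\le15t^3$ and
$(t+1)^3-t^3\le7t^2$. Since $c_0/9\ge105c_0^2$, induction in \eqref{eq:two}
yields $\sigma_k^{-1}\ge c_0(k+1)^2$ and $\zeta_k^{-1}\ge15c_0^2(k+1)^3$.

As $\sigma_0^2\le\zeta_0$, the first inequality in \eqref{eq:two} also gives
$\sigma_k\le\{\zeta_0/(k+1)\}^{1/2}$. Use this bound for
$k+1\le\zeta_0^{-1/3}$ and $K(k+1)^{-2}$ afterwards. The result is
$\sum_k\sigma_k\le K\zeta_0^{1/3}$.

While $\sigma_k>1$, we have $r_k\ge1/2$ and so $d_k\ge1/4$. These terms decay
geometrically and add at most $K\sigma_0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:silence}}

\emph{Step 1: uniform entry.} Let $k_0=\lceil1/\Delta\rceil\asymp1/\Delta$. We
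have $\sigma_1\asymp\Delta^2$, so $\sigma_k\le1$ after at most $K$ bins.
Lemma~\ref{lem:decay} then gives $\sigma_k\le Kk^{-2}$ and
$\sigma_kx_k\le Kk^{-3}$ for $k\ge1$. Put $z_k=1/x_k$. By
Lemma~\ref{lem:step}, $z_k\le K(k_0+k)$ and
$1/\sigma_{k+1}\le1/\sigma_k+2(z_k+1)$, so $1/\sigma_k\le K(k_0+k)^2$. These
four bounds give
\begin{equation}
x_k\asymp k^{-1},\qquad\sigma_k\asymp k^{-2},\qquad y_k\asymp1\qquad(k\ge k_0).
\label{eq:entry}
\end{equation}

\emph{Step 2: an approximate invariant.} Let $\psi_E(y)=0$ and
$\psi_I(y)=y-y^2$. In the range \eqref{eq:entry}, Taylor expansion of
\eqref{eq:zero} with $r=xy$ gives $d=xy+\psi_j(y)x^2+O(x^3)$ and
$b=1+(y-1)x+(1-y^2)x^2+O(x^3)$. Since $z^+=z/b$ and $y^+=ye^{-d}/b^2$,
\begin{align}
z^+-z&=1-y+2y(y-1)x+O(x^2),\label{eq:z}\\
y^+&=y+xy(2-3y)+\phi_j(y)x^2+O(x^3),\notag
\end{align}
where $\phi_j(y)=y\{\frac12(2-3y)^2+(y-1)^2-2(1-y^2)-\psi_j(y)\}$. Following
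\cite{QinWang2026}, we center $y$ by
\[
\eta=y-\tfrac23-\kappa_jx,\qquad\kappa_j=\tfrac35\phi_j(\tfrac23),\qquad
\kappa_E=-\tfrac25,\quad\kappa_I=-\tfrac{22}{45}.
\]
Then
\[
\eta^+=(1-3xy)\eta+\{\phi_j(y)-\kappa_j(4y-1)\}x^2+O(x^3).
\]
The term in braces vanishes at $y=2/3$, so it is $O(|\eta|+x)$. Also
$e^{3d}=1+3xy+O(x^2)$. Hence $Z_k=\eta_k/\sigma_k^3$ satisfies
\[
Z_{k+1}=(1+O(k^{-2}))Z_k+O(k^3)\qquad(k\ge k_0).
\]
As $\sum k^{-2}<\infty$, this gives $|Z_k|\le K(k_0^6+k^4)$, and then
$Z_k-Z_{k_0}=O(k_0^5+k^4)$. With $p=y_{k_0}-2/3$ and
$\xi_k=\sigma_{k_0}/\sigma_k\asymp(k/k_0)^2$, we obtain
\begin{equation}
\eta_k=p\,\xi_k^{-3}+O(k_0^5k^{-6}+k^{-2})=O(k_0^6k^{-6}+k^{-2}).\label{eq:eta}
\end{equation}

\emph{Step 3: summation.} Put $\alpha_j=-\kappa_j-4/9$, so that
$3q\alpha_j=a_j$. By \eqref{eq:z},
\begin{equation}
z_{k+1}-z_k=\tfrac13-\eta_k+\alpha_jx_k+O(|\eta_k|/k+k^{-2}).\label{eq:dz}
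\end{equation}
Summing gives $z_k=k/3+O(k_0+\log(k/k_0))$. Substituting this back into
$x_k=1/z_k$ shows that the increments of $z_k-k/3-3\alpha_j\log(k\Delta)$ are
\begin{equation}
-\eta_k+O\bigl(k^{-2}\{k_0+\log(k/k_0)\}\bigr).\label{eq:incr}
\end{equation}
They are summable. Call the limit of the sequence $\beta/q$. The tail from $n$,
multiplied by $q$, is $O(L^{-5}+\Delta L^{-1}\log L)$. We have $V_n=qz_n$ for I
and $V_n=qz_{n-1}$ for E. This proves \eqref{eq:V}, with $\beta_I=\beta$ for I
and $\beta_E=\beta-q/3$ for E. Equation \eqref{eq:lam} follows from
$\lambda_n(qz_n)^2=q_cy_n$, \eqref{eq:eta}, and $z_{n-1}/z_n=1+O(1/n)$.

\emph{Step 4: the constant.} Let $t_0=k_0\Delta\in[1,1+T]$. Summing
\eqref{eq:incr} from $k_0$ and using \eqref{eq:eta},
\[
\beta=qz_{k_0}-\frac{q_ct_0}3-qp\sum_{k\ge k_0}\xi_k^{-3}+O(\Delta).
\]
Since $r=\sqrt{\sigma y}$ and $y_k=2/3+p\xi_k^{-3}+O(\Delta)$,
\[
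\xi_{k+1}-\xi_k=\xi_k(e^{d_k}-1)
=(1+O(\Delta))\,\sigma_{k_0}^{1/2}\bigl(2\xi_k/3+p\xi_k^{-2}\bigr)^{1/2}.
\]
Here $2/3+p\xi^{-3}\asymp1$ for $\xi\ge1$, as it lies between $2/3$ and
$y_{k_0}$. Also $\xi_{k+1}/\xi_k=1+O(\Delta)$. The sum is therefore a Riemann
sum with relative error $O(\Delta)$, and
$\beta=\mathcal B(\lambda_{k_0},qz_{k_0})-q_ct_0/3+O(\Delta)$, where
\[
\mathcal B(\lambda,W)=W-p\sqrt{\frac{q_c}\lambda}
\int_1^\infty\frac{d\xi}{\xi^3\sqrt{2\xi/3+p\xi^{-2}}},\qquad
p=\frac{\lambda W^2}{q_c}-\frac23 .
\]
For the CT filter, take $\xi=\lambda(t_0)/\lambda(t)$ and evaluate $p$ at
$t_0$. The invariant gives $\dot W=q_c/3-q_cp\xi^{-3}$ and
$\dot\xi=\{q_c\lambda(t_0)(2\xi/3+p\xi^{-2})\}^{1/2}$. Thus
$B=\mathcal B(\lambda(t_0),W(t_0))-q_ct_0/3$ exactly.

On $[0,1+T]$, an empty bin agrees with an Euler step for the CT equations up to
$O(\Delta^2)$. Gronwall's inequality gives
$(\lambda_{k_0},qz_{k_0})=(\lambda(t_0),W(t_0))+O(\Delta)$. Both points lie in a
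fixed compact subset of $(0,\infty)^2$, on which $\mathcal B$ is Lipschitz.
Hence $\beta=B+O(\Delta)$. \qed

\medskip
We record the consequence used below. For $0\le i\le H$,
\begin{equation}
g^\circ_{n+i}=v+\frac{qi}3+O(\Delta\log L+L^{-5}),\qquad
s^\circ_{n+i}\sim\frac{2q}{3v^2}.\label{eq:silent}
\end{equation}
By \eqref{eq:dz}, $g^\circ_{n+i}$ increases with $i$ when $L$ is large.

\section{Wake-up}\label{app:wake}

This section evaluates one descent (Lemma~\ref{lem:descent}), controls later
events (Lemma~\ref{lem:later}), and combines the two
(Lemma~\ref{lem:single}). These lemmas cover both filters.
Proposition~\ref{prop:E} and Corollary~\ref{cor:E} follow.

\subsection{The descent}

\begin{lemma}\label{lem:descent}
The function $\Pi_j$ is continuous on $[0,1]$ with values in $(0,1]$, and
$\Pi_j(0)=1$. Along empty bins, uniformly over starting states with
$y_0\to\infty$,
\[
\sum_{k\ge0}s_k\sim\omega\bigl\{\tfrac32\Pi_j(r_0)\bigr\}^{1/3}Y_0 .
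\]
\end{lemma}

\begin{proof}
\emph{Step 1: the product.} If $x\le r/10$, that is $y\ge10$, then
\eqref{eq:zero} gives $d\le\min\{1,2r\}$ and $1+r/4\le b\le1+r$. It also gives
$d=r+O(x+r^2)$ and $b=1+r+O(x+r^2)$. Since $1/r^+=be^d/r$ and
$1/y^+=b^2e^d/y$,
\begin{gather}
\frac1{r^+}\ge\frac1r+\frac14,\qquad|\log(be^{-d})|\le K(x+r^2),\label{eq:fast1}\\
\frac1{y^+}-\frac1y\ge\frac x2,\qquad x^+-x\ge\frac\sigma4,\qquad
ye^{-4r}\le y^+\le y .\label{eq:fast2}
\end{gather}
The recursion \eqref{eq:Pi} is obtained by setting $x=0$ in $d$ and $b$, and
\eqref{eq:fast1} holds for it as well. So $r_k\le4/(k+4)$, and the logarithm of
the product converges uniformly. Each factor is at most $e^{-d}(1+d)\le1$. This
proves the first sentence.

\emph{Step 2: the fast phase.} Take a sequence of starting states with
$y_0\to\infty$. Passing to a subsequence, we may assume that $r_0$ converges.
Fix $M\ge10$ and let $k_1$ be the first index with $y_{k_1}<M$. By
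\eqref{eq:fast2}, $k_1$ is finite and tends to infinity. Since
$r_k\le4/(k+4)$ for $k\le k_1$, it follows that $r_{k_1}\to0$ and
$y_{k_1}\to M$. Again by \eqref{eq:fast2}, $\sum_{k<k_1}x_k\le2/y_{k_1}$.

Now $\zeta_{k_1}/\zeta_0=\prod_{k<k_1}b_ke^{-d_k}$. For each fixed $k$,
$x_k\le1/y_k\to0$, so the $k$th factor approaches that of \eqref{eq:Pi}. By
\eqref{eq:fast1}, the factors with $k\ge i$ contribute
$O(1/i+1/y_{k_1})$ to the logarithm. With $h=\zeta_{k_1}^{1/3}$ we conclude
that
\begin{equation}
\limsup\Bigl|\log\frac{h^3}{\Pi_j(r_0)\zeta_0}\Bigr|\le\frac KM,\qquad
\sum_{k<k_1}\sigma_k\le4x_{k_1}=4h\,y_{k_1}^{-1/3}.\label{eq:fast3}
\end{equation}

\emph{Step 3: the slow phase.} We have $h=r_{k_1}y_{k_1}^{-2/3}\to0$. Put
$U=h^2/\sigma$ and $P=h/x$. On compact subsets of $(0,\infty)^2$,
\eqref{eq:zero} reads
\[
U^+=U+hP+O(h^2),\qquad P^+=P+h(1-P^2/U)+O(h^2).
\]
The values at $k_1$ tend to $(M^{-1/3},M^{1/3})$. The system $\dot U=P$,
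$\dot P=1-P^2/U$ started there conserves $U^2P^2-2U^3/3=1-2/(3M)$. Its solution
therefore exists for all $t\ge0$, with $P>0$ and $U\uparrow\infty$. By
Gronwall's inequality the iterates converge to it on bounded time intervals,
so
\[
h^{-1}\sum_{k_1\le k\le k_1+t/h}\sigma_k\to\int_0^t\frac{dt'}{U(t')} .
\]
By Lemma~\ref{lem:decay}, the remaining terms add at most $K/t$. Hence
\[
h^{-1}\sum_{k\ge k_1}\sigma_k\to
\int_{M^{-1/3}}^\infty\frac{dU}{\sqrt{1-2/(3M)+2U^3/3}} .
\]
As $M\to\infty$ the integral tends to $(3/2)^{1/3}\omega$. Combine this with
\eqref{eq:fast3} and divide by $q$.
\end{proof}

\subsection{Later events}

From now on $L$ is large. Let $k_*=n+H-1$, let $J$ be the first nonempty bin,
and let $\E_J$ denote expectation given the counts up to bin $J$. Put
\[
S=\sum_{k=J}^{k_*}s_k,\qquad\nu_J=\sum_{i=0}^{k_*-J}e^{-i},\qquad
\bar g=g_n+q_cT\sim v,\qquad\mu=me^{\bar g}.
\]
Statements about bin $J$ are made on the event $J\le k_*$. Off this event,
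quantities attached to bin $J$ count as zero in expectations. By
Lemma~\ref{lem:step}, all gains in the window are at most $\bar g$. Define
\[
X=1\quad\text{for I},\qquad
X=\exp\bigl(me^{\min\{\bar g,\;g_J+q_cT\}}\bigr)\quad\text{for E},
\]
and let $\bar X$ be the supremum of $X$ over the values of $(J,C_J)$.

\begin{lemma}\label{lem:later}
(a) $\E_JS\le K(Y_J+s_J+X)$.

(b) Fix $\varepsilon\in(0,1)$ and let $l=\lfloor\varepsilon/\Delta\rfloor$.
Suppose $J+l\le k_*$ and $qs_J\le1$. If $S'$ is the value of
$\sum_{k\ge J}s_k$ when all bins after $J$ are empty, then
\[
|\E_JS-S'|\le K\{(\varepsilon+o(1))Y_J+s_J+X+1/\varepsilon\}.
\]

(c) For E, if $s_J\ge v(1+1/q)$, then $\E_JS=(1+o(1))\nu_Js_J$.
\end{lemma}

\begin{proof}
Let $\delta=\min\{1/50,1/(q_cT)\}$. Let $\tau$ be the first $k\ge J$ with
$Q_k\ge\delta$ or $k=k_*$.

\emph{Step 1: the gain is large only briefly.} Suppose $\tau>J$. We have
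$s_J\le Q_J$ and $s_{k+1}\le Q_{k+1}-Q_k+qQ_k^2$, so
\begin{equation}
\sum_{k=J}^{\tau-1}s_k\le\delta+q_cT\delta^2\le2\delta .\label{eq:early}
\end{equation}
By Lemma~\ref{lem:step}, $s_{J+i}\ge(1/s_J+2\bar gi)^{-1}$ whatever the counts.
The same sum is therefore at least
$(2\bar g)^{-1}\log\{1+2\bar gs_J(\tau-J)\}$, which gives
$\tau-J\le e^{4\delta\bar g}/s_J$. Both $s_{J-1}$ and $s_J$ are below $\delta$,
so \eqref{eq:sQ} and \eqref{eq:silent} give
$s_J\ge s_{J-1}e^{(1-\delta)g_{J-1}}\ge\Delta e^{0.9v}$. Hence, on every path,
\begin{equation}
(\tau-J)\Delta\le e^{-4v/5}.\label{eq:tau}
\end{equation}

\emph{Step 2: the state at $\tau$.} Let $N_0$ be the total count in bins
$J+1,\dots,\tau$. By \eqref{eq:tau}, it is bounded by a Poisson variable of
mean at most $\Lambda e^{-4v/5}$. Lemma~\ref{lem:step} gives
$Y_\tau\le Y_Je^{2\bar gN_0/3}$, so
\begin{equation}
\E_J[Y_\tau;N_0\ge1]\le Y_J\{\exp(\Lambda e^{2\bar g/3-4v/5})-1\}=o(Y_J),
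\qquad\E_JY_\tau\le2Y_J .\label{eq:Ytau}
\end{equation}
We also have
\begin{equation}
\E_Js_\tau\le s_J+KX .\label{eq:stau}
\end{equation}
For I this follows from $s_\tau\le s_J+N_0$. For E, use
$s_\tau\le s_J+\sum_{k\ge J}\mathbf 1\{\tau>k\}s_ke^{g_kC_{k+1}}$. Given the
past, $e^{g_kC_{k+1}}$ has mean $\exp\{m(e^{g_k}-1)\}\le X$, and
\eqref{eq:early} bounds the remaining sum.

\emph{Step 3: bounded gain.} If $\tau<k_*$, all gains from $\tau$ to $k_*$ are
at most $\gamma=1/\delta+2q_cT$. Let $\tau'\in[\tau,k_*]$ be a stopping time
and $N$ the total count in the $H$ bins after it. Then
$N\sim\Pois(\Lambda T)$, independently of the past. The path after $\tau'$
splits into at most $N+1$ runs of empty bins. By Lemma~\ref{lem:step}, each run
starts with $Y+s\le e^{\gamma N}(Y_{\tau'}+s_{\tau'})$. Lemma~\ref{lem:decay}
gives
\begin{equation}
\sum_{k=\tau'}^{k_*}s_k\le Ke^{(\gamma+1)N}(Y_{\tau'}+s_{\tau'}),\qquad
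\E e^{(\gamma+1)N}\le K .\label{eq:late}
\end{equation}
This bound is trivial when $\tau=k_*$. Taking $\tau'=\tau$ and using
\eqref{eq:early}, \eqref{eq:Ytau} and \eqref{eq:stau} proves (a).

\emph{Step 4: proof of (b).} Let $\mathcal A$ be the event that bins
$J+1,\dots,J+l$ are empty. On $\mathcal A$, the sums $S$ and $S'$ share their
first $l$ terms. By \eqref{eq:tau}, $\tau\le J+l$ for large $L$. So
\eqref{eq:late} and Lemma~\ref{lem:decay} bound the conditional mean of the
rest of either sum by
\[
K(Y_{J+l}+s_{J+l})\le\frac K{q(l+1)}\le\frac K\varepsilon .
\]
Next, $S'\Pr(\mathcal A^c)\le K\varepsilon(Y_J+s_J)$. Finally, on
$\mathcal A^c$ either $N_0\ge1$ or one of the $l$ bins after $\tau$ is
nonempty. The mean of $e^{(\gamma+1)N}$ over the latter event is at most
$K\{\exp(\Lambda\varepsilon e^{\gamma+1})-1\}\le K\varepsilon$. Thus
\[
\E_J[S;\mathcal A^c]\le
K\bigl(1+\E_Js_\tau+\E_J[Y_\tau;N_0\ge1]+\varepsilon\E_JY_\tau\bigr),
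\]
and \eqref{eq:Ytau} and \eqref{eq:stau} complete (b).

\emph{Step 5: proof of (c).} Here $\tau=J$. Fix $i$. For $J\le k\le J+i$,
Lemma~\ref{lem:step} gives $s_k\ge e^{-i}v(1+1/q)$ on every path. Since
$s_k\le Q_k\le s_k+1/q$, it follows that $g_k\to0$, $g_ks_k\to1$ and
$Y_k\le2s_k$. The conditional mean of $s_{k+1}$ is then
\[
s_k\exp\{-g_ks_k+m(e^{g_k}-1)\}=s_ke^{-1+o(1)} .
\]
So $\E_Js_k=(1+o(1))e^{J-k}s_J$ in this range. By \eqref{eq:late}, the terms of
$S$ from $J+i$ on have total mean at most $Ke^{-i}s_J$. Let $L\to\infty$ and
then $i\to\infty$.
\end{proof}

\subsection{A first count of one}

Since $\Pi_j\asymp1$ and $w_j(t)\asymp w_j(0)$ on $[0,T]$, the expression in
braces in \eqref{eq:G} has the same order as $G_j^3$, namely
$w_j(0)(1+w_j(0))/(qv^2)$. Using
$\frac12\min\{1,\rho\}\le\LW(\rho)\le\log(1+\rho)$, and
$\LW(\rho)\sim\log\rho$ as $\rho\to\infty$, we obtain
\begin{equation}
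\frac{e^{v/3}}{Kv}\le G_E\le Ke^{2v/3},\qquad G_I\le Kq^{-1/3},\qquad
G_I\ge\begin{cases}e^{v/7}&\text{if }\Delta\le e^{-v/2},\\
q^{-1/3}/K&\text{if }\Delta>e^{-v/2}.\end{cases}\label{eq:Gsize}
\end{equation}

\begin{lemma}\label{lem:single}
Let $L\to\infty$ and $\Delta\to0$, and for E assume $\mu\le v^2$. Uniformly on
$\{C_J=1\}$, $Y_J\asymp G_j$ and $s_J=o(G_j)$. Moreover
\[
\E[S;C_J=1]=(1+o(1))G_j+O(\bar X).
\]
\end{lemma}

\begin{proof}
Let $s,g$ be the silent values at $J-1$. Put
$g'=1/f(Q_{J-1})\in\{g,g+q\}$ and $w=g's_J$. Then $Q_J=(1+w)/g'$, and
\begin{equation}
r_J=\frac w{1+w},\qquad Y_J^3=\frac{w(1+w)}{qg'^2},\qquad
y_J=\frac{g'w}{q(1+w)^2}.\label{eq:post}
\end{equation}
By \eqref{eq:sQ}, $w=\LW(gse^g)$ for I and $w\sim gse^g$ for E.

Let $L+t$ be a time in bin $J$. We claim that $w\sim w_j(t)$. If
$\Delta\le1/L$, which always holds for E, then \eqref{eq:silent} gives
$gse^g\sim\rho(t)$. The claim follows because $\log\LW(\rho)$ is $1$-Lipschitz
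in $\log\rho$. If $\Delta>1/L$, then $\log(gse^g)$ and $\log\rho(t)$ are both
asymptotic to $v$, and so are $w$ and $w_I(t)$.

It follows that $\min\{1,\rho(0)\}/K\le w\le Kv$. For E the upper bound uses
$\rho(0)\asymp\mu/v$. Hence $y_J\ge\min\{1/q,e^v\}/K\to\infty$. In particular
$qs_J=r_J^2/y_J\le1$ and $s_J\le Q_J=Y_Jy_J^{-1/3}=o(Y_J)$. By
\eqref{eq:post} and Lemma~\ref{lem:descent}, $Y_J\asymp G_j$ and
\[
S'\sim\omega\{3\Psi_j(w_j(t))/(2qv^2)\}^{1/3}.
\]
Also, $\Pr(J=n+i,C_J=1)=me^{-mi}\sim
\int_{(i-1)\Delta}^{i\Delta}\Lambda e^{-\Lambda t}dt$.

Fix $\varepsilon$ and apply Lemma~\ref{lem:later}(b) when $J+l\le k_*$. The
other values $J\le k_*$ have probability $O(\varepsilon)$, and there we apply
Lemma~\ref{lem:later}(a). This gives
\[
|\E[S;C_J=1]-G_j|\le K\{(\varepsilon+o(1))G_j+\bar X+1/\varepsilon\}.
\]
By \eqref{eq:Gsize}, $G_j\to\infty$. As $\varepsilon$ is arbitrary, the lemma
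follows.
\end{proof}

\subsection{From predicted counts to risk}

By \eqref{eq:silent}, each term of \eqref{eq:risk} with $k<J$ equals
$m\{2\log L+O(1)\}$. The mean number of such terms is
$\sum_{i=0}^{H-1}e^{-mi}$. Hence
\begin{equation}
R^j=\frac{2m(1-e^{-\Lambda T})}{1-e^{-m}}\log L
+\E\sum_{k=J}^{k_*}\ell(s_k)+O(1).\label{eq:split}
\end{equation}
The inequality $\log u\le\varepsilon u-1-\log\varepsilon$ gives
$\ell(s)\ge(1-\varepsilon)s+m\log\varepsilon$. In the other direction,
$\ell(s_k)\le s_k+m\log(\Lambda/\lambda_k)$, and Lemma~\ref{lem:step} gives
$1/\lambda_k\le1/\lambda_n+2T\bar g\le KL^2$. So for every
$\varepsilon\in(0,1)$,
\begin{equation}
(1-\varepsilon)S-\Lambda T\log(1/\varepsilon)\le\sum_{k=J}^{k_*}\ell(s_k)
\le S+K\log L .\label{eq:sandwich}
\end{equation}

\subsection{Proof of Proposition~\ref{prop:E}}

By \eqref{eq:Gsize}, \eqref{eq:split} and \eqref{eq:sandwich}, it suffices to
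show that $\E S\sim G_E+D$.

\emph{Step 1: $\bar X$ is negligible.} The silent gains in the window are at
least $g_n=\bar g-q_cT$. So \eqref{eq:D} and \eqref{eq:silent} give
$D\ge e^{\mu/K}/(Kv^2)$. Consequently
\begin{equation}
e^{o(\mu)}=o(D)\qquad\text{when }\mu\ge v/4 .\label{eq:Dwins}
\end{equation}
If $\mu<v/4$, then $\bar X\le e^{v/4}=o(G_E)$. If $\mu\ge v/4$, let $s,g$ be the
silent values at $J-1$. For every $C_J\ge1$,
\[
gs_J\ge gse^{g-gs}\ge\mu/(Kv)\ge1/K .
\]
Therefore $g_J=(g+q)/\{1+(g+q)s_J\}\le\bar g-v/K$, and
$\bar X=e^{o(\mu)}$. In both cases $\bar X=o(G_E+D)$.

\emph{Step 2: general first counts.} For $C\ge1$,
$\Pr(J=n+i+1,C_J=C)=e^{-m(i+1)}m^C/C!$. On this event $s_J=se^{-gs}e^{gC}$,
with $gs\to0$. Summing over $C$ gives
\begin{equation}
\E[\nu_Js_J]=(1+o(1))D+o(1),\label{eq:meanD}
\end{equation}
since the omitted terms $C=0$ total $O(v^{-2})$.

If $s_J<v(1+1/q)$, then $s_J^3\le qs_JY_J^3\le KvY_J^3$. Parts (a) and (c) of
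Lemma~\ref{lem:later} thus give, for every value of $C_J$,
\begin{equation}
|\E_JS-\nu_Js_J|\le o(1)s_J+K(v^{1/3}Y_J+\bar X).\label{eq:anyC}
\end{equation}
Raising $C_J$ by one multiplies $s_J$, and hence $Q_J$, by at most
$e^{\bar g}$. Therefore
\begin{equation}
\E[Y_J;C_J\ge2]\le\E[Y_J;C_J=1]\sum_{C\ge2}\frac{(me^{2\bar g/3})^{C-1}}{C!}
\le\E[Y_J;C_J=1]\{\exp(\mu e^{-\bar g/3})-1\}.\label{eq:multi}
\end{equation}

\emph{Step 3: conclusion.} Suppose $\mu\le v^2$. Then $\Delta\to0$ and
Lemma~\ref{lem:single} applies. It gives
\[
\E[S;C_J=1]=G_E+o(G_E+D),\qquad\E[\nu_Js_J;C_J=1]=o(G_E).
\]
With \eqref{eq:multi} it also gives $v^{1/3}\E[Y_J;C_J\ge2]=o(G_E)$. By
\eqref{eq:meanD} and \eqref{eq:anyC}, $\E[S;C_J\ge2]=D+o(G_E+D)$, as required.

Suppose $\mu>v^2$. On $\{C_J=1\}$, Lemma~\ref{lem:step} and \eqref{eq:silent}
give $Y_J\le e^{\bar g}$. By \eqref{eq:multi} and \eqref{eq:Gsize}, both
$v^{1/3}\E Y_J$ and $G_E$ are at most $e^{o(\mu)}$, which is $o(D)$ by
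\eqref{eq:Dwins}. Now \eqref{eq:meanD} and \eqref{eq:anyC} give
$\E S\sim D\sim G_E+D$. \qed

\subsection{Proof of Corollary~\ref{cor:E}}

Fix $0<\varepsilon\le T/2$. All gains in \eqref{eq:D} are at most $g_*$, and
the last $\lceil\varepsilon/\Delta\rceil$ of them are at least
$g_*-q_c\varepsilon$. Hence
\[
\frac{\varepsilon}{Kv^2}\exp(me^{g_*-q_c\varepsilon})\le D\le K\exp(me^{g_*}).
\]
Note that $me^{g_*}\asymp\mu$. If $\mu\le v^2$, then $\rho(0)\le Kv$ and
$\log G_E=v/3+O(\log v)$. Otherwise $\log G_E=O(v)=o(\mu)$. This proves
\eqref{eq:logRE}.

The ratio $\Delta/\Delta_c$ is a constant multiple of $\rho(0)$. If it tends to
$c<\infty$, then $G_E\asymp G_{\CT}$, and \eqref{eq:silent} gives
$me^{g_*}=(c+o(1))v/3$. Thus $D=o(G_E)$ for $c<1$, and
$\log R^E\sim cv/3$ for $c>1$. The fixed-width statement follows from
\eqref{eq:V}, since $g_*=V^\circ_{n+H-1}$. \qed

\section{The implicit update}\label{app:I}

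This section deduces Propositions~\ref{prop:I} and~\ref{prop:ct} and
Corollary~\ref{cor:I} from Appendix~\ref{app:wake}. Here $\bar X=1$.

\subsection{Proof of Proposition~\ref{prop:I}}

By Lemma~\ref{lem:step}, $s_J\le C_J$ and $Q_J\le2C_J$.
Lemma~\ref{lem:later}(a) then gives $\E_JS\le KC_Jq^{-1/3}$. A $\Pois(m)$
variable $C$ has $\E[C;C\ge2]\le m^2$, so
\[
\E S\le Kq^{-1/3},\qquad\E[S;C_J\ge2]\le KHm^2q^{-1/3}\le K .
\]
Given $\varepsilon$, Lemma~\ref{lem:single} supplies $\Delta_\varepsilon$ such
that $|\E S-G_I|\le\varepsilon G_I+K$ for $\Delta\le\Delta_\varepsilon$ and
large $L$. For $\Delta>\Delta_\varepsilon$, both $\E S$ and $G_I$ are at most
$K\Delta_\varepsilon^{-1/3}$. So for all $\Delta$,
\[
|\E S-G_I|\le\varepsilon G_I+K_\varepsilon .
\]

It remains to remove the term $K\log L$ in \eqref{eq:sandwich}. If
$\Delta\le e^{-v/2}$, it is $o(G_I)$ by \eqref{eq:Gsize}. If
$\Delta>e^{-v/2}$, then $s_J\ge1/10$. Indeed, otherwise \eqref{eq:sQ} and
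\eqref{eq:silent} would give $s_J\ge s_{J-1}e^{0.9g_{J-1}}\to\infty$. All gains
from $J$ on are then at most $10+2q_cT$, and Lemma~\ref{lem:step} gives
$1/\lambda_k\le K$ for $J\le k\le k_*$. In this case \eqref{eq:sandwich} holds
with $K$ in place of $K\log L$. Substituting in \eqref{eq:split} and renaming
$\varepsilon$ proves \eqref{eq:RI}. \qed

\subsection{Proof of Proposition~\ref{prop:ct}}

Fix $L\ge L_\varepsilon$ and let $H\to\infty$ with $n=\lceil L/\Delta\rceil$.
Generate the window counts by binning one Poisson process on $[0,T]$, which has
$N$ events. For small $\Delta$ each bin holds at most one event. An empty bin
is an Euler step for the CT equations up to $O(\Delta^2)$. A bin with one event
gives $\theta^+=\theta+V+O(\Delta)$ and $V^+=V+O(\Delta)$. By Gronwall's
inequality, the predicted rate converges to the CT rate away from the event
times; this is the pathwise convergence of \cite[Prop.~4]{QinWang2026}.

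By Lemma~\ref{lem:step}, $1/K_L\le\lambda_k\le K_Le^{K_LN}$ in the window, with
$K_L$ independent of $\Delta$. Dominated convergence gives $R^I\to R^{\CT}$.
Also $\rho(0)\to0$, so $G_I\to G_{\CT}$. In the limit, \eqref{eq:RI} becomes
\[
|R^{\CT}-2(1-e^{-\Lambda T})\log L-G_{\CT}|\le\varepsilon G_{\CT}+K_\varepsilon .
\]
Let $L\to\infty$ and then $\varepsilon\downarrow0$. \qed

\subsection{Proof of Corollary~\ref{cor:I}}

For $w=\LW(\rho)$ we have $\Psi_I(w)\le w(1+w)\le we^w=\rho$. Hence
$G_I\le G_{\CT}$, and (a) follows from \eqref{eq:RI}, \eqref{eq:Gsize} and
Proposition~\ref{prop:ct}.

For (b), recall that $\rho(0)$ is a constant multiple of $\Delta/\Delta_c$.
Insert in \eqref{eq:G} the relations $\Psi_I(\LW(\rho))\sim\rho$ as $\rho\to0$
and $\Psi_I(\LW(\rho))\sim\Pi_I(1)\log^2\rho$ as $\rho\to\infty$.

By \eqref{eq:RI}, $R^I\asymp\log L+G_I$. So (c) follows from \eqref{eq:Gsize}.

For (d), put $F(\Delta)=R^I/(1-e^{-\Lambda T})-2\log L$. The quantity
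$2m/(1-e^{-m})-2$ is at least $m$ and equals $m+O(m^2)$. By \eqref{eq:RI},
$F(\Delta)\ge\Lambda\Delta\log L+G_I/2-K$ for all $\Delta$. When
$\Delta\asymp(\log L)^{-3/4}$, \eqref{eq:RI} and (b) give
\begin{equation}
F(\Delta)\sim\Lambda\Delta\log L+\chi(q_c\Delta)^{-1/3}
\asymp(\log L)^{1/4}.\label{eq:F}
\end{equation}
The lower bound on $F$ and \eqref{eq:Gsize} now show that the minimum is
attained, and only at widths $\Delta\asymp(\log L)^{-3/4}$. In this range the
ratio of consecutive widths $T/H$ tends to one. Every minimizer is therefore
asymptotic to the minimizer of the middle expression in \eqref{eq:F}, which is
the stated width. \qed

\begin{thebibliography}{10}

\bibitem{Snyder1972}
D.~L. Snyder, ``Filtering and detection for doubly stochastic Poisson
processes,'' \emph{IEEE Trans. Inf. Theory}, vol.~18, pp.~91--102, 1972.

\bibitem{Eden2004}
U.~T. Eden, L.~M. Frank, R.~Barbieri, V.~Solo, and E.~N. Brown, ``Dynamic
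analysis of neural encoding by point process adaptive filtering,''
\emph{Neural Comput.}, vol.~16, pp.~971--998, 2004.

\bibitem{Smith2003}
A.~C. Smith and E.~N. Brown, ``Estimating a state-space model from point
process observations,'' \emph{Neural Comput.}, vol.~15, pp.~965--991, 2003.

\bibitem{Eden2008}
U.~T. Eden and E.~N. Brown, ``Continuous-time filters for state estimation from
point process models of neural data,'' \emph{Statist. Sinica}, vol.~18,
pp.~1293--1310, 2008.

\bibitem{Toulis2017}
P.~Toulis and E.~M. Airoldi, ``Asymptotic and finite-sample properties of
estimators based on stochastic gradients,'' \emph{Ann. Statist.}, vol.~45,
pp.~1694--1727, 2017.

\bibitem{Lange2026}
R.-J. Lange, B.~van Os, and D.~van Dijk, ``Implicit score-driven filters for
time-varying parameter models,'' arXiv:2512.02744, version of April 2026.

\bibitem{Donker2025}
S.~Donker van Heel, R.-J. Lange, B.~van Os, and D.~van Dijk, ``Gradient-based
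filtering under misspecification: Stability and error bounds,''
arXiv:2502.05021, 2025.

\bibitem{HJK2011}
M.~Hutzenthaler, A.~Jentzen, and P.~E. Kloeden, ``Strong and weak divergence in
finite time of Euler's method for stochastic differential equations with
non-globally Lipschitz continuous coefficients,'' \emph{Proc. R. Soc. A},
vol.~467, pp.~1563--1576, 2011.

\bibitem{Livieri2026}
G.~Livieri and G.~Palmari, ``Proper-score observation-driven filters: Local
precision and stationary tracking risk,'' arXiv:2608.02828, version of December
2026.

\bibitem{QinWang2026}
H.~Qin and D.~Wang, ``Exponential wake-up overshoot in explicit Gaussian
point-process filters,'' arXiv:2610.35958, 2026.

\end{thebibliography}

\end{document}
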